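# THE MEMORY COST OF CURVATURE IN RECURSIVE BAYESIAN ESTIMATION

Claude

*Autonomous unpublished manuscript*

An estimator with finitely many states reads $T$ independent observations once. With probability tending to one, it must reproduce the posterior distribution of a $d$-dimensional parameter within total variation distance $T^{-\beta}$, where $0<\beta<1/2$. Its update rules are arbitrary and may depend on time and on $T$. For regular analytic models with continuous data, one-shot compression needs $T^{d/2+d\beta+o(1)}$ states. It is shown that recursion needs at least $T^{d/2+(d+\kappa)\beta-o(1)}$ states. The integer $\kappa\in\{0,\dots,d\}$ is computed from the statistical curvature and vanishes only for exponential families of order $d$. A matching estimator is constructed under a closure requirement. This requirement is proved for all such models with $d\le4$, for generic curvature in every dimension, and for linear and logistic regression with bounded continuous inputs.

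## 1. INTRODUCTION

A recursive estimator must decide what to keep from an observation before it knows where the posterior will concentrate. Kulhavý [1, 2] identified the descriptions of a posterior which can be updated exactly without knowledge of the rest of it. These *Bayes-closed* descriptions are linear functionals of the log-density. He observed that any further information has to be supplied a priori or by a non-Bayes device, and that this makes recursive approximation harder to analyse than approximation of a known posterior. Two quantitative questions remain. How much memory does recursion itself cost? And how should memory be divided between Bayes-closed statistics and auxiliary estimates?

Parts of the picture are known. One-shot compression with a fixed or vanishing error takes about $\frac d2\log_2T$ bits [3, 4]. With real-valued registers, accurate recursive approximations can be based on polynomial expansions [5] or on Gaussian updates [6]. For finite-state estimators, surveyed in [7], logarithmic lower bounds are known for the sign of a random sum [8]. The closest work is that of Wu, Wang and Deng [9], who use the same memory model as we do. They determine the minimax risk for a Gaussian mean up to constants. In fixed dimension, this risk has the same order for recursive and one-shot estimators. Statistical curvature [10, 11] is known to govern the loss from combining local estimates [12], and exact order invariance of natural-gradient updates forces an exponential family [13]. None of these results determines the memory needed for polynomial accuracy, or its dependence on the model.

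Let $T^{\alpha(\beta)+o(1)}$ be the least number of states with which a recursion attains accuracy $T^{-\beta}$, and let $\alpha_0(\beta)$ be the corresponding one-shot exponent. For the regular models of Section 2.1 and $0<\beta<1/2$, we prove

$$\alpha_0(\beta)=\frac d2+d\beta,\qquad \frac d2+(d+\kappa)\beta\ \le\ \alpha(\beta)\ \le\ \frac d2+2d\beta .$$

The lower bound is exact under the closure requirement of Section 4, in particular whenever $d\le4$ or the curvature is generic. The index has the form

$$\kappa=\min_V\{\operatorname{codim}V+2w(V)\}.$$

Here $V$ is a subspace of parameter directions in which no pilot estimate is stored, and $w(V)$ is the number of additional statistics that must then be accumulated. Thus a pilot coordinate costs $\beta\log_2T$ bits and an additional Bayes-closed statistic costs twice as much. No encoding does better than the cheapest combination of the two.

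The proofs use several known devices. The resampling in Section 3.2 rests on the rectangle property of communication protocols [14]. Decomposing entropy by scales is familiar from fractal geometry [15]. Modular counters on blocks of decreasing length appear in [9], and subtractive dither is classical [16].

Section 2 introduces the setting and the index. Section 3 proves the lower bound. Section 4 constructs local Bayes-closed descriptions, Section 5 turns them into an estimator, and Section 6 lists what remains open.

## 2. PRELIMINARIES

### 2.1 Regular models

The parameter $\theta$ has a positive Lipschitz prior density on a closed cube $\Theta\subset\mathbb R^d$. Given $\theta$, the data $z_1,\dots,z_T$ are independent with density $p_0(z)\exp\ell(z,\theta)$. The sample space $Z$ is a finite disjoint union of open subsets of a Euclidean space, and $p_0$ is positive and continuous. The symbol $\nabla$ refers to $\theta$. Throughout the paper the model is *regular* in the following sense.

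* **(A1)** The function $\ell$ is smooth in $(z,\theta)$. Each $\ell(z,\cdot)$ extends holomorphically to a fixed complex neighbourhood of $\Theta$ and is bounded there by $\Phi(z)$, where $\sup_\theta\mathsf E_\theta\Phi^p<\infty$ for every $p$.
* **(A2)** Different parameters give different distributions, and the Fisher information $J(\theta)$ is nonsingular on $\Theta$.
* **(A3)** If a linear combination of the entries of $\nabla\ell(\cdot,\theta)$ and $\nabla^2\ell(\cdot,\theta)$ is locally constant on $Z$, then it is constant.

Condition (A3) is automatic when $Z$ is connected. Condition (A1) permits the differentiations under the integral sign used below. By (A2) and compactness, the Hellinger distance between the distributions at $\theta$ and $\theta'$ is comparable with $|\theta-\theta'|$.

Write

$$L_{a,b}(\theta')=\sum_{a<t\le b}\ell(z_t,\theta'),\qquad s=\nabla L_{0,T}(\theta),$$

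so that $s$ is the score at the true parameter. The letters $c,C$ denote positive constants.

**Lemma 1.** For each interior $\theta$, the total variation distance between the posterior and

$$\mathcal N\big(\theta+J(\theta)^{-1}s/T,\ (TJ(\theta))^{-1}\big)\tag{1}$$

is $O_P(T^{-1/2}\ln^3T)$.

Proof. This is the usual Bernstein–von Mises argument. Put $\theta'=\theta+u/\sqrt T$. For $|u|\le\ln T$, the logarithm of the ratio of posterior densities at $\theta'$ and $\theta$ equals
$$u^\top s/\sqrt T-u^\top J(\theta)u/2+O_P(T^{-1/2}\ln^3T)$$
uniformly. For $|u|>\ln T$, the square root of the likelihood ratio has expectation at most $\exp(-c\ln^2T)$. Apply Markov's inequality on a grid of mesh $T^{-2}$, and note that $L_{0,T}$ has Lipschitz constant $O_P(T)$. With probability tending to one, the likelihood ratio is then at most $\exp(-c\ln^2T)$ on the whole region $|u|>\ln T$. Both distributions give this region a mass smaller than any power of $T$. □

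### 2.2 Estimators with limited memory

A *recursive estimator with $M$ states* has a fixed initial state $S_0$ and measurable updates

$$S_t=\Psi_t(S_{t-1},z_t)\in\{1,\dots,M\}.$$

Its output is a distribution determined by $S_T$. All maps may depend on $t$ and $T$, and computation within one update is unrestricted. For a *one-shot* estimator, $S_T\in\{1,\dots,M\}$ is an arbitrary function of all the data.

A sequence of estimators has *accuracy $\beta$* if, with probability tending to one, its output is within total variation distance $T^{-\beta}$ of the posterior. The probability refers to the joint distribution of $\theta$ and the data. Randomization does not help, even with a freely accessible seed, because the best seed can be fixed.

We define $\alpha(\beta)$ as the infimum of those $\alpha$ for which recursive estimators with $M\le T^\alpha$, for all large $T$, attain accuracy $\beta$. The one-shot exponent $\alpha_0(\beta)$ is defined likewise. Always $0<\beta<1/2$.

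Entropy and mutual information are denoted by $H$ and $I$. Two standard inequalities will be needed.

*Fano's inequality.* Let $W\ge0$ be a function of a conditioning variable $\mathcal C$. Suppose that sets $\mathcal E(\mathcal C,i)$ satisfy $\mathsf P(X\in\mathcal E(\mathcal C,i)\mid\mathcal C)\le e^{-W}$ for every fixed $i$. Then

$$I(S;X\mid\mathcal C)\ge\mathsf E\big[W\,1\{X\in\mathcal E(\mathcal C,S)\}\big]-\ln2 .\tag{2}$$

This is the data processing inequality applied to the indicator.

*Esseen's inequality* [17]. Let a distribution on $\mathbb R^p$ not be concentrated on an affine hyperplane. A sum of $n$ independent vectors with this distribution falls into any given ball of radius $R\ge1$ with probability at most $C(R/\sqrt n)^p$, where $C$ depends only on the distribution.

**Lemma 2.** For estimators of accuracy $\beta$, recursive or not, there are functions $f$ such that $|s-f(\theta,S_T)|\le CT^{1/2-\beta}$ with probability tending to one. Moreover, $\alpha_0(\beta)=d/2+d\beta$.

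Proof. With probability tending to one, the output is within $2T^{-\beta}$ of (1). Changing $s$ by $\Delta$ moves (1) by at least $c\min(1,|\Delta|/\sqrt T)$. This gives the first assertion.

By Esseen's inequality and (2), it follows that $H(S_T\mid\theta)\ge(d\beta-o(1))\ln T$. The output also locates $\theta$ within $2T^{-1/2}\ln T$, so (2) gives $I(S_T;\theta)\ge(d/2-o(1))\ln T$. The sum of these quantities is at most $\ln M$.

Conversely, take a grid of mesh $T^{-1/2-\beta}/\ln T$ in $\Theta$. Store the grid point $\theta^*$ for which $\mathcal N(\theta^*,(TJ(\theta^*))^{-1})$ is closest to the posterior. By Lemma 1 this has accuracy $\beta$. □

### 2.3 Curvature index

Put $D(z,\theta)=(\nabla\ell(z,\theta),\nabla^2\ell(z,\theta))$, and let $\mathcal D_\theta$ be the linear span of all differences $D(z,\theta)-D(z',\theta)$. By (A2), its projection on the first component is the whole of $\mathbb R^d$. Define

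$$\mathcal A_\theta=\{A:(0,A)\in\mathcal D_\theta\}.$$

This space of symmetric matrices consists of the components of the second fundamental form of the model, that is, of its exponential curvature [10, 11]. For a subspace $V\subset\mathbb R^d$, let $w_\theta(V)$ be the dimension of the space of restrictions $A|_V:V\to\mathbb R^d$ with $A\in\mathcal A_\theta$. We call $d-\dim V+2w_\theta(V)$ the *cost* of $V$ and put

$$\kappa(\theta)=\min_V\{d-\dim V+2w_\theta(V)\},\qquad \kappa=\operatorname*{ess\,sup}_\theta\kappa(\theta).\tag{3}$$

The choice $V=0$ shows that $\kappa\le d$. A minimum of the same form describes the noncommutative rank of a matrix space [18], but that theory will not be needed.

There is an open set $\Theta^*$ of full measure on which, locally, $\kappa(\theta)$ and $\dim\mathcal D_\theta$ are constant, and both $\mathcal D_\theta$ and some minimizer of least dimension in (3) depend analytically on $\theta$. Indeed, outside the zero set of a nonzero analytic function, $\mathcal D_\theta$ is spanned by finitely many fixed differences. These form an analytic matrix $\Gamma(\theta)$. A minimizer of least dimension can be chosen as a semialgebraic function of $\Gamma$. This function is analytic, with all dimensions constant, on each piece of a finite partition into semialgebraic analytic manifolds [19]. The preimages of the pieces are given by sign conditions on analytic functions, so their boundaries are null sets.

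**Example 1.** Let $z=(u,y)$ and $\ell=y\,u^\top\theta-g(u^\top\theta)$, where $u$ has a positive continuous density on a bounded connected open subset of $\mathbb R^d$. Linear regression with unit noise variance has $g(x)=x^2/2$, and logistic regression has $g(x)=\ln(1+e^x)$. A combination as in (A3) has the form $(y-g')\,u^\top v-g''\,u^\top Au$. If it is locally constant, comparing two values of $y$ gives $v=0$, and analytic continuation to $u=0$ then gives $A=0$. Thus (A3) holds and $\mathcal A_\theta$ contains all symmetric matrices. Hence $w_\theta(V)\ge d$ for $V\ne0$, and $\kappa=d$.

**Example 2.** Let $z$ be normal with identity covariance and with mean on an analytic hypersurface in $\mathbb R^{d+1}$. Then $\mathcal A_\theta$ is spanned by the ordinary second fundamental form $A$, so $\kappa(\theta)=\min(\operatorname{rank}A,2)$. A piece of a sphere has $\kappa=2$ in every dimension $d\ge2$.

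**Example 3.** Put $r=\dim\mathcal A_\theta$. The matrices in $\mathcal A_\theta$ which vanish on $V$ form a subspace of codimension $w_\theta(V)$, and their ranges lie in $V^\perp$. Therefore, for all $t_1,t_2\in\mathbb R^d$,

$$\dim(\mathcal A_\theta t_1+\mathcal A_\theta t_2)\le\kappa(\theta)\le\min(d,2r).$$

We call the curvature *generic* if, for almost every $\theta$, the two outer quantities are equal for some $t_1,t_2$. Then $\kappa=\min(d,2r)$, and $0$ or $\mathbb R^d$ is a minimizer. Equality holds for the span of every $r$-tuple of symmetric matrices outside a proper algebraic subset. To see that the subset is proper, take the projections on successive pairs of coordinates, with $t_1=(1,0,1,0,\dots)$ and $t_2=(0,1,0,1,\dots)$.

## 3. MEMORY NEEDED BY EVERY RECURSION

### 3.1 Problem formulation

The state holds information about $\theta$ and, given $\theta$, information about the data. We shall show that at each spatial scale a saving on the first forces two separate expenses on the second. One concerns a long block of recent data. The other concerns fine digits of the last few observations.

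Fix recursive estimators of accuracy $\beta$. Choose a closed cube $\Theta_0\subset\Theta^*$ of side at most one on which $\kappa(\theta)=\kappa$ and $r=\dim\mathcal A_\theta$ is constant. In this section $\theta$ is drawn uniformly from $\Theta_0$. The first assertion of Lemma 2 remains valid, since this distribution has bounded density with respect to the prior.

Fix a small $\gamma>0$ and a large integer $m$. Put

$$\varepsilon=T^{-\beta},\qquad \eta=2^{-\lceil\gamma\log_2T\rceil},\qquad\lambda=\ln(1/\eta),\qquad\Lambda=\ln T.$$

In this section $o(1)$ tends to zero when first $T\to\infty$ and then $m\to\infty$. Constants may depend on $m$ and $\gamma$. Angle brackets denote the average over integer times $b\in(T/2,T]$. An event depending on $b$ is *typical* if its averaged probability is $1-o(1)$.

Divide $\Theta_0$ into $\eta^{-id}$ equal cubes, and let $[\theta]_i$ be the one containing $\theta$. Define

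$$\delta_i=\big\langle H([\theta]_{i+1}\mid[\theta]_i,S_b)\big\rangle/\lambda\in[0,d].$$

Informally, $\delta_i$ counts the directions which the state leaves unresolved at scale $\eta^i$. Replacing $S_b$ by $S_{b-n}$ with $n=o(T)$ changes $\delta_i$ by $o(1)$. By the chain rule,

$$\langle I(S_b;\theta)\rangle\ge\lambda\sum_i(d-\delta_i).\tag{4}$$

### 3.2 Errors made in different blocks do not cancel

**Lemma 3.** Let $n=o(T)$ and $a=b-n$. There are functions $f_b$ such that typically

$$|\nabla L_{a,b}(\theta)-f_b(\theta,S_a,S_b)|\le\Lambda\varepsilon\sqrt n .\tag{5}$$

Proof. Restrict $b$ to one residue class modulo $n$. This gives at least $T/(3n)$ disjoint blocks. Condition on $\theta$, on the data outside the blocks and on the states at all endpoints. The only constraint on a block is that it leads from its initial state to its final state. The blocks are therefore conditionally independent, and the distribution of each depends only on $(\theta,S_a,S_b)$.

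Resample all blocks independently from these distributions, and let $\Delta_b$ be the change in the block score. The new data have the same joint distribution with $\theta$ as the old data, and the same $S_T$. By Lemma 2, $|\sum_b\Delta_b|\le C\varepsilon\sqrt T$ with probability $1-o(1)$, uniformly in the residue class.

The $\Delta_b$ are conditionally independent and symmetric, so multiplying them by independent random signs preserves their joint distribution. Over these signs, $|\sum\pm\Delta_b|^2$ has mean $\sum|\Delta_b|^2$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality it is at least half its mean with probability at least $1/12$. Hence

$$\sum_b|\Delta_b|^2\le C\varepsilon^2T$$

with probability $1-o(1)$. On this event, the fraction of blocks with $|\Delta_b|>\Lambda\varepsilon\sqrt n$ is $O(\Lambda^{-2})$. Finally, for each $(\theta,S_a,S_b)$, fix a value of the resampled score which does at least as well as a random one, and call it $f_b$. □

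### 3.3 Analysis at one scale

**Lemma 4.** Let $\theta\in\Theta_0$, and let $\Sigma$ be a symmetric matrix with eigenvalues in $[\eta^2,C]$. Let $\nu_1,\dots,\nu_r$ be the eigenvalues of the quadratic form $A\mapsto\operatorname{tr}(A\Sigma A)$ on $\mathcal A_\theta$, equipped with the Frobenius norm. Then $\nu_l\in[\eta^2,C]$ and

$$\sum_l\ln(\nu_l/\eta^2)\ge(\kappa-d)\lambda+\tfrac12\ln\det(\Sigma/\eta^2)-O(1).\tag{6}$$

Proof. The range of the $\nu_l$ is immediate. Let $\Pi_V$ be the orthogonal projection on $V$. The form $\operatorname{tr}(A\Pi_VA)$ has rank $w_\theta(V)\ge(\kappa-d+\dim V)/2$. By compactness of $\Theta_0$ and of the Grassmann manifolds, at least $(\kappa-d+\dim V)/2$ of its eigenvalues exceed a constant $c\in(0,1)$ independent of $\theta$ and $V$.

For $\tau\in(\eta^2,1)$, let $V_\tau$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least $\tau$. Since $\Sigma\ge\tau\Pi_{V_\tau}$,

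$$\#\{l:\nu_l\ge c\tau\}\ge(\kappa-d+\dim V_\tau)/2 .$$

Integration over $(\eta^2,1)$ with respect to $\mathrm d\tau/\tau$ gives (6). □

Let $a=b-n$ and $x=(z_{a+1},\dots,z_b)$. We consider two situations. Each specifies a conditioning variable $\mathcal C$, a further piece of data $X$, a scale $\sigma$ and a centring function $L^0$.

* **Long block.** Here $n=\eta^{-2j}=o(T)$ with a fixed $j\ge2$. Put $\mathcal C=(\theta,z_1,\dots,z_a)$, $X=(z_{a+1},\dots,z_{b-n\eta^2})$, $\sigma=\sqrt n$ and $L^0(\theta')=n\,\mathsf E_\theta\ell(z,\theta')$.
* **Short block.** Here $n=m$, and $[x]_v$ denotes the dyadic cube of side $\eta^v$ containing $x$, with a fixed $v\ge1$. Put $\mathcal C=(\theta,z_1,\dots,z_a,[x]_v)$, $X=[x]_{v+1}$ and $\sigma=\eta^v$. The function $L^0$ is the log-likelihood of the centre of $[x]_v$.

**Lemma 5.** In either situation, if $\Lambda\varepsilon\sqrt n\le\sigma\eta$, then

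$$\langle I(S_b;X\mid\mathcal C)\rangle\ge(d-o(1))\lambda.\tag{7}$$

If a fixed $i\ge1$ satisfies $\eta^i\sqrt n\to0$ and $\Lambda\varepsilon\sqrt n\le\sigma\eta^{i+1}$, then

$$\langle I(S_b;X\mid\mathcal C)\rangle\ge\Big(d+\frac{\kappa-d+\delta_i}{2}-o(1)\Big)\lambda .\tag{8}$$

Proof. *Step 1: the derivatives of the block log-likelihood are spread out.* Put $G=(L_{a,b}-L^0)/\sigma$. The pair $(\nabla G(\theta),\nabla^2G(\theta))$ lies in $\mathcal D_\theta$, which has dimension $d+r$. We claim that there is a function $\zeta\in\mathcal D_\theta$ of $(\mathcal C,X)$ for which the following statements hold typically.

1. The derivatives of $G$ of orders one to three are bounded by $\Lambda$ on $\Theta_0$.
2. The pair $(\nabla G(\theta),\nabla^2G(\theta))$ is within $\Lambda\eta$ of $\zeta$.
3. The distribution of $\zeta$ given $\mathcal C$ assigns mass at most $\Lambda^C\eta^{d+r}$ to every ball of radius $\eta$.

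For a long block, $\mathsf E|G(\theta')|^2\le C$ on the complex neighbourhood, and Cauchy's formula gives statement 1. Let $\zeta$ be the part of the normalized centred sum contributed by the observations in $X$. The omitted $n\eta^2$ terms contribute $O_P(\eta)$, which gives statement 2. Statement 3 is Esseen's inequality in $\mathcal D_\theta$, since $\eta\sqrt n\ge1$. Its constant depends on $\theta$ but is typically below $\Lambda$.

For a short block, let $\zeta$ be the value of the pair at the centre of $[x]_{v+1}$. Typically the cube $[x]_v$ lies in $Z^m$, the density varies on it by a factor of at most two, and the relevant derivatives of $\ell$ are bounded there by $c\Lambda$. This gives statements 1 and 2. By (A3), the $z$-derivatives of $D(z,\theta)$ span $\mathcal D_\theta$. Hence the differential of $x\mapsto\sum_tD(z_t,\theta)$ maps onto $\mathcal D_\theta$ with a probability tending to one as $m\to\infty$. Typically its $d+r$ positive singular values at the centre of $[x]_v$ exceed $1/\Lambda$. Up to $O(\Lambda\eta)$, the vector $\zeta$ is the image under this differential of a vector with density at most two on a unit cube. Statement 3 follows.

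*Step 2: other parameters compatible with the state.* Put $\rho=\eta^i$ and $\theta_0=\theta$. Using fresh randomness, draw $\theta_1,\dots,\theta_{m+1}$ independently from the distribution of $\theta$ given $([\theta]_i,S_a)$. Put

$$\xi_l=(\theta_l-\theta)/\rho,\qquad\Sigma=\eta^2\,\mathrm{Id}+\sum_{l=1}^m\xi_l\xi_l^\top,\qquad \Sigma_+=\Sigma+\xi_{m+1}\xi_{m+1}^\top .$$

The numbers $\xi_l^\top\Sigma_+^{-1}\xi_l$, $1\le l\le m+1$, are exchangeable and have sum at most $d$. So, except with probability $2d/m$, the last one is at most $1/2$. This is equivalent to $\xi_{m+1}^\top\Sigma^{-1}\xi_{m+1}\le1$, which leaves at most $C\det(\Sigma/\eta^2)^{1/2}$ possibilities for $[\theta_{m+1}]_{i+1}$. Given $([\theta]_i,S_a)$, the point $\theta_{m+1}$ is independent of $\theta_0,\dots,\theta_m$. Therefore

$$\delta_i\lambda\le\tfrac12\big\langle\mathsf E\ln\det(\Sigma/\eta^2)\big\rangle+o(1)\lambda .\tag{9}$$

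*Step 3: the same transition must serve all these parameters.* The pair $(\theta_l,S_a)$ has the same distribution as $(\theta,S_a)$. The distributions of the block under $\theta$ and under $\theta_l$ differ by at most $C\rho\sqrt n\to0$ in total variation. Hence (5) typically holds simultaneously at $\theta_0,\dots,\theta_m$. Put

$$y_l=\big(f_b(\theta_l,S_a,S_b)-\nabla L^0(\theta_l)\big)/\sigma .$$

Then $|\nabla G(\theta_l)-y_l|\le\rho\eta$ for $0\le l\le m$. By Taylor's formula, statement 1 and $\rho\le\eta$, the pair $(\nabla G(\theta),\nabla^2G(\theta))$ typically belongs to

$$\mathcal K=\big\{(g,A)\in\mathcal D_\theta:\ |g-y_0|\le\rho\eta,\ |A|\le C\Lambda,\ |g+\rho A\xi_l-y_l|\le C\Lambda\rho\eta\ \ (1\le l\le m)\big\}.$$

This set is determined by $S_b$ and $\mathcal C'=(\mathcal C,\theta_1,\dots,\theta_m)$.

*Step 4: counting.* A difference $(g,A)$ of two points of $\mathcal K$ satisfies $|g|\le2\rho\eta$, $|A|\le C\Lambda$ and $|A\xi_l|\le C\Lambda\eta$. The projection $\mathcal D_\theta\to\mathbb R^d$ has a uniformly bounded right inverse. So this difference is within $C\eta$ of the ellipsoid

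$$\{(0,A):A\in\mathcal A_\theta,\ \operatorname{tr}(A\Sigma A)\le C\Lambda^2\eta^2\}.$$

Consequently the $\Lambda\eta$-neighbourhood of $\mathcal K$ can be covered by $\Lambda^C\prod_l\nu_l^{-1/2}$ balls of radius $\eta$. By statement 2 it typically contains $\zeta$.

Given $\mathcal C$, the points $\theta_l$ are independent of the data. Replacing $\mathcal C$ by $\mathcal C'$ therefore changes neither the mutual information nor statement 3. Apply (2), taking for $W$ the positive part of

$$d\lambda+\tfrac12\sum_l\ln(\nu_l/\eta^2)-C\ln\Lambda$$

where statement 3 holds, and $W=0$ elsewhere. Since $W\le(d+r+o(1))\lambda$, the atypical events cost only $o(1)\lambda$. Now (6) and (9) give (8).

For (7), omit the auxiliary points and use the set $\{(g,A)\in\mathcal D_\theta:|g-y_0|\le\eta,\ |A|\le C\Lambda\}$. By statement 3, its $\Lambda\eta$-neighbourhood has mass at most $\Lambda^C\eta^d$. □

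### 3.4 Summation over scales

**Result 1.** For every regular model and $0<\beta<1/2$, recursive estimators of accuracy $\beta$ satisfy

$$\liminf_{T\to\infty}\frac{\ln M}{\ln T}\ge\frac d2+(d+\kappa)\beta .$$

Proof. Put $j^*=\lfloor1/(2\gamma)\rfloor-1$ and $i^*=\lfloor\beta/\gamma\rfloor-1$. Reveal first $\theta$. Then reveal the data up to the times $b-\eta^{-2j}$ for $j=j^*,\dots,1$, and then the data up to time $b-m$. Finally reveal the cubes $[x]_1,[x]_2,\dots$ of the last $m$ observations. By the chain rule, $\ln M$ is at least the sum of

* the information $I(S_b;\theta)$,
* the long-block informations for $2\le j\le j^*$, and
* the short-block informations for $1\le v\le i^*-4$.

For large $T$ we have $\Lambda\varepsilon\sqrt m\le\eta^{i^*}$. Hence (7) applies to every long block. For each $i\in\{3,\dots,i^*-2\}$, inequality (8) applies twice: to the long block with $j=i-1$, and to the short block with $v=i^*-1-i$. Averaging over $b$ and using (4), we get

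$$\frac{\ln M}{\lambda}\ge(j^*-1)d+(i^*-4)d+\sum_{i=3}^{i^*-2}\Big[(d-\delta_i)+2\cdot\frac{\kappa-d+\delta_i}{2}\Big]-o(1).$$

The unknown $\delta_i$ cancel, and each bracket equals $\kappa$. Since $\lambda\sim\gamma\ln T$, it remains to let $T\to\infty$, then $m\to\infty$, and then $\gamma\to0$. □

## 4. LOCAL BAYES-CLOSED DESCRIPTIONS

### 4.1 Closure requirement

In this section functions on $Z$ are taken modulo constants. Write $\ell''[v,t]=v^\top\nabla^2\ell(\cdot,\theta)\,t$. Let $E_\theta(V)$ be spanned by the entries of $\nabla\ell(\cdot,\theta)$ and by the functions $\ell''[v,t]$ with $v\in V$ and $t\in\mathbb R^d$. Its dimension is the rank of the map $(g,A)\mapsto(g,A|_V)$ on $\mathcal D_\theta$, which is $d+w_\theta(V)$.

A *field* is an analytic family of subspaces $V(\theta)$ on an open set, with $\dim V(\theta)$ and $w_\theta(V(\theta))$ constant. The spaces $E_\theta=E_\theta(V(\theta))$ then form a vector bundle. We call the field *closed* if $\partial_ve\in E_\theta$ for every smooth section $e$ of this bundle and every $v\in V(\theta)$. In other words, the same statistics serve all parameters reached by moving along $V$. The field $V=0$ is always closed.

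**Requirement 1** (on closure). Almost every $\theta$ has a neighbourhood carrying a closed field of cost at most $\kappa$.

Although (3) is a pointwise problem of linear algebra, minimality often forces closure.

**Lemma 6.** Requirement 1 holds in each of the following cases:

(a) near almost every point there is an involutive field of minimizers in (3);

(b) $\kappa\le3$.

In particular it holds if $\kappa=d$, if the curvature is generic, or if $d\le4$.

Proof. Suppose that a field $V$ of minimizers is not closed at $\theta$. Then there is a linear functional $\xi$, vanishing on $E_\theta$, for which the expressions $\chi_v(e)=\xi(\partial_ve)$, $v\in V$, are not all zero. By the Leibniz rule, $\chi_v(e)$ depends only on the value of $e$ at $\theta$. So $\chi_v$ is a functional on $E_\theta$, and it depends linearly on $v$. It vanishes on the entries of $\nabla\ell$, because their derivatives along $V$ lie in $E_\theta$. Let $j\ge1$ be the rank of $v\mapsto\chi_v$, and let $V'$ be its kernel.

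For vector fields $v,v'$ in $V$ and a constant vector $t$, the third derivatives of $\ell$ cancel in

$$\chi_v(\ell''[v',t])-\chi_{v'}(\ell''[v,t])=\xi\big(\ell''[\partial_vv'-\partial_{v'}v,\,t]\big).\tag{10}$$

In case (a) the right-hand side is zero. Thus all $\chi_v$ vanish on $E_\theta(V')$, and $w_\theta(V')\le w_\theta(V)-j$. Since $\dim V'=\dim V-j$, the cost of $V'$ is smaller than that of $V$. This is a contradiction.

In case (b), take a field of minimizers of least dimension on $\Theta^*$. If $w_\theta(V)=0$, then $E_\theta$ is spanned by the entries of $\nabla\ell$, so all $\chi_v$ vanish. Otherwise $V$ has codimension at most one, and codimension zero is covered by the preceding argument. So let $\mathbb R^d=V\oplus\mathbb Rt_0$. The right-hand side of (10) still vanishes for $t\in V$. Define $V''\subset V'$ by the conditions $\chi_v(\ell''[v',t_0])=0$ for all $v\in V$; at most $j$ of them are independent. All $\chi_v$ vanish on $E_\theta(V'')$. Hence

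$$w_\theta(V'')\le w_\theta(V)-j,\qquad \dim V-2j\le\dim V''<\dim V .$$

So $V''$ is a minimizer of smaller dimension, again a contradiction.

If $\kappa=d$, use $V=0$. Generic curvature falls under (a), by Example 3. If $d\le4$, then $\kappa\le3$ or $\kappa=d$. □

### 4.2 Construction of the description

**Lemma 7.** Let $V$ be a closed field, and put $w=w_\theta(V(\theta))$. Near almost every point of its domain there are

* a smooth map $\varphi(\theta)\in\mathbb R^k$ with $k\le d-\dim V$,
* a smooth $d\times(d+w)$ matrix $B(\theta)$, and
* statistics $h(z,\psi)\in\mathbb R^{d+w}$, indexed by $\psi\in\mathbb R^k$,

such that, with $\mu(\theta,\psi)=\mathsf E_\theta h(z,\psi)$,

$$J(\theta)^{-1}\nabla\ell(z,\theta)=B(\theta)\big[h(z,\varphi(\theta))-\mu(\theta,\varphi(\theta))\big].\tag{11}$$

The function $h$ and each of its $\psi$-derivatives are bounded by a multiple of $1+\Phi(z)$.

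Proof. Locally, choose points $z^0,\dots,z^{d+w}$ such that the functionals $e\mapsto e(z^l)-e(z^0)$ form a basis of the dual of $E_\theta$. Let $\tilde h(\cdot,\theta)$ be the dual basis, normalized to vanish at $z^0$. It is a combination of $1$, $\nabla\ell$ and $\nabla^2\ell$ with analytic coefficients.

For $v\in V(\theta)$, the entries of $\partial_v\tilde h$ belong to $E_\theta$ and vanish at all $z^l$. Hence they are zero. The gradients of the functions $\tilde h_l(z,\cdot)$, taken over all $l$ and $z$, therefore span a space of dimension at most $d-\dim V$. By analyticity this dimension is locally constant off a closed null set; call it $k$. Choose $k$ of these functions with independent gradients as the entries of $\varphi$. Then $\tilde h$ is constant on the local fibres of $\varphi$, so $\tilde h(z,\theta)=h(z,\varphi(\theta))$. The score lies in $E_\theta$ and has mean zero, which gives (11). □

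For fixed $\psi$, the sum $\sum_th(z_t,\psi)$ is, up to known terms, a vector of linear functionals of the log-posterior that vanish on constants. It is thus a Bayes-closed description of the kind introduced in [1]. The *pilot* $\psi$ selects which description is used.

## 5. APPROXIMATION SCHEME

In this section $\gamma>0$ is small, $Q=\lceil T^\gamma\rceil$ and $\Lambda=T^{\gamma^2}$. Constants hidden in exponents $O(\gamma)$ depend only on $d$.

### 5.1 Summation with few states

*Dithered rounding* with step $g$ means rounding to the nearest point of the lattice $g\mathbb Z^p$, shifted by a fresh uniformly distributed vector. The shift is part of the free random seed. Whatever the input, the error is uniform on $[-g/2,g/2]^p$. Successive errors are therefore independent of each other and of the data.

A *modular register* stores a point of such a lattice modulo $R$, where $R$ is a multiple of $g$. It has $(R/g)^p$ states. We round its initial value and round again after each addition. Its final value is then, modulo $R$, the initial value plus the summands plus the independent errors.

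The next lemma recovers the digits lost in the reduction modulo $R$. Let $N_1,\dots,N_{j^*+1}\ge1$, and choose

$$g_j=\min(N_j,N_{j+1})^{1/2},\qquad \Lambda^2N_j/g_j\le R_j\le2\Lambda^2N_j/g_j .$$

Start with a vector $u_1\in\mathbb R^p$ satisfying $|u_1|\le\Lambda\sqrt{N_1}$. For $j=1,\dots,j^*$, stage $j$ adds an increment $X_j$ to $u_j$ modulo $R_j$. Split the result, taken in $[0,R_j)^p$, as

$$P_j+u_{j+1},\qquad P_j\in g_j\mathbb Z^p,\quad u_{j+1}\in[0,g_j)^p .\tag{12}$$

The *record* $P_j$ is stored, and $u_{j+1}$ is passed to the next stage. The record takes at most

$$\big(3\Lambda^2\max(1,N_j/N_{j+1})\big)^p\tag{13}$$

values.

**Lemma 8.** Let $m_j$ be known maps on a ball $\Theta_1$ containing $\theta$, such that the maps $m_j/N_j$ are bi-Lipschitz with a fixed constant. Suppose that

$$|X_j-m_j(\theta)|\le\Lambda\sqrt{N_j}\qquad(1\le j\le j^*),\tag{14}$$

and that a point $\tilde\theta_{j^*+1}\in\Theta_1$ within $O(\Lambda/\sqrt{N_{j^*+1}})$ of $\theta$ is given. For large $T$, this point and the records determine $u_1+\sum_jX_j-u_{j^*+1}$. They also determine points $\tilde\theta_j\in\Theta_1$ within $O(\Lambda/\sqrt{N_j})$ of $\theta$.

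Proof. The vector $y_j=u_j+X_j-u_{j+1}$ equals $P_j$ modulo $R_j$, and it is within $3\Lambda\sqrt{N_j}$ of $m_j(\theta)$. Proceed backwards in $j$. Given $\tilde\theta_{j+1}$, we have

$$|y_j-m_j(\tilde\theta_{j+1})|\le C\Lambda N_j/g_j<R_j/2,$$

so $y_j$ is determined. Choose $\tilde\theta_j\in\Theta_1$ with $|y_j-m_j(\tilde\theta_j)|\le3\Lambda\sqrt{N_j}$. The lower Lipschitz bound gives its accuracy. Finally, the sum of the $y_j$ telescopes. □

**Lemma 9.** Let $h(z)\in\mathbb R^p$ have uniformly bounded moments of every order, and let its mean be a bi-Lipschitz function of $\theta\in\Theta_1$. On $n\le T$ observations, each of the following tasks can be performed with failure probability $O(T^{-2})$.

(a) Given an initial vector $v=O(\sqrt n)$, compute $v+\sum_th(z_t)$ plus noise, using $n^pT^{O(\gamma)}$ states. The answer becomes available within the last update. The noise is a sum of dither errors, with bounded moments of every order.

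(b) Estimate $\theta$ within $O(\Lambda/\sqrt n)$, using $n^{p/2}T^{O(\gamma)}$ states.

Proof. Take stages of lengths $N_j=\lfloor n/Q^{2(j-1)}\rfloor$ for $j\ge2$, as long as these are positive. Give the remaining $N_1\ge n/2$ observations to the first stage, and put $N_{j^*+1}=1$. Then $j^*=O(1/\gamma)$ and $1\le N_j/N_{j+1}\le2Q^2$. Any point of $\Theta_1$ serves as $\tilde\theta_{j^*+1}$.

For (a), start from $u_1=v$ and use a register of step $N_j^{-1/2}$ in stage $j$. Moment inequalities for independent sums give (14), with $m_j(\theta)=N_j\mathsf E_\theta h$, except with probability $O(T^{-2})$. During stage $j$, the earlier records need $(N_1/N_j)^pT^{O(\gamma)}$ states by (13), and the register needs $N_j^pT^{O(\gamma)}$ states. Lemma 8 gives the sum, since $u_{j^*+1}$ is known in the last update.

For (b), use step one, start each stage from zero, and round its result to the grid $\sqrt{N_j}\,\mathbb Z^p$. The earlier records now need $(N_1/N_j)^{p/2}T^{O(\gamma)}$ states, and the register needs $N_j^{p/2}T^{O(\gamma)}$ states. Each record is still congruent to a vector within $3\Lambda\sqrt{N_j}$ of $m_j(\theta)$. So the backward argument of Lemma 8 yields $\tilde\theta_1$. □

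### 5.2 Averaging block estimates with a carry

We work near a point $\theta^0$ at which (11) holds. Write $\mu'$ for the derivative of $\mu$ in its first argument. Taking the covariance of (11) with the score gives $B(\theta)\mu'(\theta,\varphi(\theta))=\mathrm{Id}$. By the implicit function theorem, the equation

$$B(\tau)\big(y-\mu(\tau,\psi)\big)=0$$

has a smooth local solution $\tau=F(y,\psi)$. It satisfies $F(\mu(\theta,\psi),\psi)=\theta$, and its $y$-derivative $F'$ at this point satisfies

$$F'\mu'(\theta,\psi)=\mathrm{Id},\qquad F'=B(\theta)+O(|\psi-\varphi(\theta)|).\tag{15}$$

Modify $F$ and $\mu'$ outside fixed neighbourhoods so that they are defined everywhere and are bounded, together with two derivatives. Let $\Theta_1$ be a small closed ball near $\theta^0$, and let $\psi$ be close to $\varphi(\Theta_1)$. The constants below do not depend on the radius of $\Theta_1$.

An *outer stage* reads $N=Kn$ observations in $K$ blocks of length $n\ge Q^2$. It receives a pilot $\psi$, an estimate $\tau_0$ and a vector $U\in\mathbb R^d$ modulo $R$, where $R$ is a multiple of $\sqrt n$. For $i=1,\dots,K$ it does the following.

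1. Round $U$ with dither and step $\sqrt n$, so that $U=\bar U+\omega_i$. Store $\bar U$ modulo $R$.
2. Run Lemma 9(a) on block $i$, with the statistic $h(\cdot,\psi)$ and the initial vector $\mu'(\tau_{i-1},\psi)\omega_i$. Let $Y_i$ denote the block sum, including the noise but excluding the initial vector.
3. Put
$$\tau_i=F\Big(\frac{Y_i+\mu'(\tau_{i-1},\psi)\,\omega_i}{n},\psi\Big),\qquad U=\bar U+n\tau_i .\tag{16}$$

Step 3, the next step 1 and the loading of the next initial vector take place within one update. Neither $\tau_i$ nor $\omega_i$ is therefore stored separately. Apart from the pilot, the stage uses

$$(R/\sqrt n)^d\,n^{d+w}\,T^{O(\gamma)}\tag{17}$$

states. Unless Lemma 9 fails, it adds to $U$ the increment

$$X(\tau_0)=\sum_{i=1}^K(n\tau_i-\omega_i).$$

We define $X(\tau_0)$ by the recursion (16) for all outcomes. It is a function of the data and of the independent dither errors, which include the $\omega_i$. Put $m(\theta)=\mathsf E_\theta X(\theta)$, and let $\bar s$ be the score of the $N$ observations. The norm $\|\cdot\|_2$ is the $L^2$ norm for fixed $\theta$, $\psi$ and $\tau_0$.

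**Lemma 10.** For $\theta,\theta',\tau_0\in\Theta_1$ we have $\|\tau_i-\theta\|_2\le C/\sqrt n$ for $i\ge1$, and

$$\big\|X(\tau_0)-m(\theta)-J(\theta)^{-1}\bar s\big\|_2\le C\big(\sqrt K+\sqrt N\,|\psi-\varphi(\theta)|+\sqrt n\,|\tau_0-\theta|\big),\tag{18}$$

$$|m(\theta')-m(\theta)-N(\theta'-\theta)|\le CN|\theta'-\theta|\big(n^{-1/2}+|\psi-\varphi(\theta)|+|\theta'-\theta|\big).\tag{19}$$

Proof. The first bound holds because $F$ is Lipschitz and $|\omega_i|\le C\sqrt n$. Let $s_i$ be the score of block $i$, and put

$$e_i=n\tau_i-\omega_i-n\theta-J(\theta)^{-1}s_i .$$

Expand $n\tau_i$ around $y=\mu(\theta,\psi)$. The second-order remainder is $O(1)$ in $L^2$. By (11) and (15),

$$\|e_i\|_2\le C\big(1+\sqrt n\,|\psi-\varphi(\theta)|+\sqrt n\,\|\tau_{i-1}-\theta\|_2\big).\tag{20}$$

The map $\tau_{i-1}\mapsto\tau_i$ has Lipschitz constant $C/\sqrt n\le1/2$. A change $\Delta$ of $\tau_i$ therefore changes $\sum_{l>i}n\tau_l$ by at most $C\sqrt n\,|\Delta|$. In particular,

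$$|X(\tau_0)-X(\tau_0')|\le C\sqrt n\,|\tau_0-\tau_0'| .\tag{21}$$

Replace the observations and dither errors of block $i$, including $\omega_i$, by independent copies. In $L^2$, this changes $e_i$ by at most $2\|e_i\|_2$ and changes $\sum_{l>i}e_l$ by at most $C$. The Efron–Stein inequality bounds the variance of $\sum_ie_i$ by half the sum over $i$ of the mean squared changes. With (20), it shows that the standard deviation of $X(\tau_0)-J(\theta)^{-1}\bar s$ is bounded by the right-hand side of (18). Together with (21), this proves (18).

For fixed $\tau_0$ and $\psi$,

$$\frac{\partial}{\partial\theta}\mathsf E_\theta X(\tau_0)=\operatorname{Cov}_\theta(X(\tau_0),\bar s)=N\,\mathrm{Id}+\operatorname{Cov}_\theta\big(X(\tau_0)-J(\theta)^{-1}\bar s,\ \bar s\big).$$

The last term is at most $C\sqrt N$ times the right-hand side of (18). Integrate along the segment from $\theta$ to $\theta'$, keeping $\tau_0=\theta$. Then use (21) to replace $\tau_0$ by $\theta'$. This gives (19). □

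By (19), the map $m/N$ is bi-Lipschitz with constant two when $\Theta_1$ is small enough and $T$ is large.

### 5.3 The complete estimator

**Result 2.** Let the model be regular and $0<\beta<1/2$. If almost every $\theta$ has a neighbourhood carrying a closed field of cost at most $\kappa'$, then

$$\alpha(\beta)\le\frac d2+(d+\kappa')\beta .$$

Proof. *Localization.* Fix $\delta>0$. By Lemma 7, a compact set of prior mass at least $1-\delta$ is covered by finitely many neighbourhoods in which Section 5.2 applies with $k+2w\le\kappa'$. Choose a radius small enough for all of them.

By identifiability and compactness, the cell probabilities of some finite partition of $Z$ distinguish any two parameters that are at least a prescribed distance apart. Hence the cell labels of a fixed number of initial observations select a ball $\Theta_1$ of the chosen radius, inside one of the neighbourhoods, whose concentric half contains $\theta$ with probability at least $1-2\delta$. This takes a bounded number of states. We work on this event.

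*Schedule.* Put $\beta'=\beta+2\gamma<1/2$ and $K=\lfloor T^{1-2\beta'}\rfloor$. Use outer stages of $K$ blocks each, with block lengths

$$(n_1,\dots,n_{j^*})=(Q^2,Q^4,\dots,Q^{2l},\ n^*,\ Q^{2l},\dots,Q^4,Q^2).$$

Here $l$ is the largest integer with $6Q^{2l}\le\lfloor T/K\rfloor-2$, and $n^*$ is chosen so that $\sum_jn_j=\lfloor T/K\rfloor-2$. Then $n^*\asymp T^{2\beta'}$ is the largest length, consecutive lengths differ by a factor of at most $6Q^2$, and $j^*=O(1/\gamma)$.

Link the stages by (12), with $p=d$, $N_j=Kn_j$, $N_{j^*+1}=K$ and $u_1=0$. Between $2K$ and $3K$ observations lie outside the stages. They include the initial ones and $K$ observations at the end. On the latter, apply Lemma 9(b) to the statistic $\nabla\ell(z,\theta^1)$, where $\theta^1$ is the centre of $\Theta_1$. Its mean has derivative $J(\theta^1)$ at $\theta^1$ and is therefore bi-Lipschitz on a small ball. This supplies $\tilde\theta_{j^*+1}$. The remainder $u_{j^*+1}=O(\sqrt K)$ is discarded.

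*Pilots.* The first stage uses $\tau_0=\theta^1$ and $\psi_1=\varphi(\theta^1)$. Stage $j\ge2$ takes for $\tau_0$ the last block estimate of stage $j-1$. Its pilot $\psi_j$ is $\varphi(\tau_0)$ rounded to a grid of mesh $n_{j-1}^{-1/2}$. Put $n_0=1$. By Lemma 10, with probability tending to one, every stage has $\tau_0\in\Theta_1$ and

$$|\tau_0-\theta|+|\psi_j-\varphi(\theta)|\le C\Lambda/\sqrt{n_{j-1}}\le C\Lambda Q/\sqrt{n_j}.\tag{22}$$

On this event, given $\psi_{j-1}$, the pilot $\psi_j$ has at most $\big(C\Lambda\max(1,\sqrt{n_{j-1}/n_{j-2}})\big)^k$ possible values. Allot only these values to it. The whole list of pilots then takes $(n^*)^{k/2}T^{O(\gamma)}$ states.

*Memory.* During stage $j$, the earlier records take at most $(n^*/n_j)^dT^{O(\gamma)}$ states by (13). The stage itself takes $K^{d/2}n_j^{d+w}T^{O(\gamma)}$ states by (17). During the last $K$ observations, the records take $(n^*)^dT^{O(\gamma)}$ states and Lemma 9(b) takes $K^{d/2}T^{O(\gamma)}$. At all times, therefore,

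$$M\le K^{d/2}(n^*)^{d+w+k/2}\,T^{O(\gamma)}=T^{\,d/2+(d+k+2w)\beta+O(\gamma)} .\tag{23}$$

*Accuracy.* Lemma 9 is used at most $T$ times, so all its uses succeed with probability tending to one. Apply (18) to each stage, conditionally on the past. Its right-hand side is $O(\sqrt{N_j})$, so (14) holds in all stages with probability tending to one. The maps $m_j$ are known from the stored pilots.

Lemma 8 now yields a vector $\hat X=\sum_jX_j+O(\sqrt K)$. From the longest stage it also yields $\tilde\theta=\theta+O(\Lambda/\sqrt T)$. Define

$$\theta^*=\tilde\theta+\frac1T\Big(\hat X-\sum_jm_j(\tilde\theta)\Big).$$

The observations outside the stages contribute $O_P(\sqrt K)$ to the score. By (18) and (22),

$$\hat X-\sum_jm_j(\theta)=J(\theta)^{-1}s+O_P(\Lambda Q\sqrt K).$$

By (19), (22) and $T-\sum_{j\le j^*}N_j\le3K$,

$$\sum_j\big(m_j(\tilde\theta)-m_j(\theta)\big)=T(\tilde\theta-\theta)+O(\Lambda^2Q\sqrt K).$$

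Hence

$$\theta^*=\theta+J(\theta)^{-1}s/T+O_P(\Lambda^2Q\sqrt K/T).$$

Output $\mathcal N(\theta^*,(TJ(\theta^*))^{-1})$, or an arbitrary distribution if $\theta^*\notin\Theta$. By Lemma 1, its distance from the posterior is

$$O_P\big(T^{2\gamma^2+\gamma-\beta'}+T^{-1/2}\ln^3T\big)=o_P(T^{-\beta}).$$

The failure probability is at most $2\delta+o(1)$. Let $\delta$ decrease slowly enough with $T$, and fix the best seed. Since $\gamma$ is arbitrary, (23) proves the assertion. □

The two bounds can now be combined.

**Result 3.** Let the model be regular and $0<\beta<1/2$.

(a) The one-shot exponent is $\alpha_0(\beta)=d/2+d\beta$, and

$$\kappa\beta\le\alpha(\beta)-\alpha_0(\beta)\le d\beta .$$

(b) Under Requirement 1,

$$\alpha(\beta)=\frac d2+(d+\kappa)\beta .$$

This applies in particular if $d\le4$, if $\kappa\le3$, if $\kappa=d$, or if the curvature is generic.

(c) The equality $\alpha(\beta)=\alpha_0(\beta)$ holds if and only if the model is an exponential family of order $d$. This means that all differences $\ell(\cdot,\theta)-\ell(\cdot,\theta')$ lie in the span of the constants and $d$ fixed functions.

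Proof. Parts (a) and (b) follow from Lemmas 2 and 6 and Results 1 and 2. The upper bound in (a) uses the closed field $V=0$.

By (a) and (b), the equality in (c) is equivalent to $\kappa=0$. An exponential family of order $d$ has $\dim\mathcal D_\theta=d$, so $\mathcal A_\theta=0$ and $\kappa=0$. Conversely, let $\kappa=0$. Then $V=\mathbb R^d$ is a closed field with $w=0$, and (11) holds locally with $d$ fixed statistics. Integration in $\theta$ gives the required form locally, and analyticity extends it to $\Theta$. □

**Example 4.** Result 3 gives the following exponents for regular models and $0<\beta<1/2$.

| Model | One-shot | Recursive |
|---|---|---|
| Exponential family of order $d$ | $d/2+d\beta$ | $d/2+d\beta$ |
| Any other scalar model, e.g. Cauchy location | $1/2+\beta$ | $1/2+2\beta$ |
| Regression models of Example 1 | $d/2+d\beta$ | $d/2+2d\beta$ |
| Normal mean on a piece of a sphere, $d\ge2$ | $d/2+d\beta$ | $d/2+(d+2)\beta$ |
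| Generic curvature with $\dim\mathcal A_\theta=r$ | $d/2+d\beta$ | $d/2+(d+\min(d,2r))\beta$ |

The cheapest subspace can be intermediate. Observe jointly a Cauchy variable with unknown location and an independent normal vector with mean on a piece of a three-dimensional sphere. Both $V=0$ and $V=\mathbb R^4$ have cost four. The subspace of spherical directions has cost three, which is the minimum. The optimal scheme keeps a pilot for the location and one additional statistic for the sphere.

## 6. CONCLUDING REMARKS

For regular models and $0<\beta<1/2$, recursion costs a polynomial factor in the number of states unless the model is an exponential family of order $d$. Under Requirement 1 this factor is $T^{\kappa\beta+o(1)}$. It is attained by combining the two ingredients distinguished in [1]: a Bayes-closed description, and an estimate obtained outside the Bayes rule. The lower bound assumes neither coherence nor any smoothness of the estimator.

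One gap remains within this setting. A model with $4\le\kappa<d$ and non-generic curvature is not guaranteed by Lemma 6 to satisfy Requirement 1. If it does not, Results 1 and 2 still bound its exponent, but we have not proved that the bounds meet.

The results concern fixed dimension, a correctly specified model and continuous data. Continuity is used essentially in the short-block argument, so finite alphabets need a separate analysis. The construction also relies on a known horizon, a free clock and unrestricted computation within an update. Result 1 remains valid without these resources, but the optimal exponent may then be larger.
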